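\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\Bb}{\mathcal{B}_b(E)}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\tv}[1]{\left\|#1\right\|_{\mathrm{TV}}}

\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of the Central Limit Theorem for\\ Marginal Sequential Monte Carlo Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the central limit theorem for marginal sequential Monte Carlo (SMC) [Crucinio and Johansen, 2023, Statistics and Probability Letters 203, 109914] and of the accompanying variance comparison with standard SMC. The error in the marginal weights is written as a fixed signed kernel applied to the previous particle error. One induction then proves the theorem, with no preliminary moment bounds and no lower bound on the weights. We also identify the exact absolute continuity condition which the theorem requires. It is implied by one used tacitly in the original paper, and the stated variance is wrong without it.
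\end{abstract}

\section{Introduction}

Marginal sequential Monte Carlo (MSMC) algorithms weight each new particle against the whole preceding population, rather than against its parent alone. They include the marginal particle filter \citep{klaas}, the independent particle filter \citep{lin} and population methods for approximate Bayesian computation \citep{sisson}.

\citet{cj}, henceforth CJ, developed the limit theory of these algorithms. Their main result is a central limit theorem (CLT) with an explicit variance, from which they deduce that marginalization never increases the asymptotic variance of a particle filter. We know of no other proof of this theorem. Theirs takes five lemmata, which draw on a weak law of large numbers and an $\mathbb{L}_p$ inequality obtained through nine more, and on a CLT for martingale arrays. (Numbering, and all remarks on the proofs in CJ, refer to the arXiv version of March 2023.) In related work, \citet{branchini} study unbiasedness and consistency, and \citet{klebanov} give error bounds and one-step variance comparisons for filters with mixture weights.

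The difficulty is that an MSMC weight is a ratio of two random mixtures. We never estimate this ratio. Multiplied by the law from which the particles are drawn, the error in the weight is a \emph{linear} function of the previous particle error, and bounded convergence is enough to control it. The CLT at time $n-1$ therefore supplies everything needed at time $n$. The resulting proof consists of three identities, one induction and two short lemmata.

Section~\ref{sec:msmc} describes the algorithm, Section~\ref{sec:results} states the results and derives the three identities, and Section~\ref{sec:discussion} concludes. The CLT is proved in Appendix~\ref{app:clt} and the variance comparison in Appendix~\ref{app:var}. Neither uses the last two appendices: Appendix~\ref{app:lp} recovers the other convergence results of CJ, and Appendix~\ref{app:nec} shows that our absolute continuity condition is necessary.

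\section{Marginal sequential Monte Carlo methods}
\label{sec:msmc}

Let $(E,\mathcal{E})$ be a measurable space and $\Bb$ the set of bounded measurable real functions on it. For a signed measure $\nu$, put $\tv{\nu}=|\nu|(E)$. Radon--Nikodym derivatives which depend on a parameter are taken to be jointly measurable, as the definition of the algorithm requires. Such versions always exist when $E$ is Polish \citep[V.58]{dm}.

For $n\geq0$, let $K_n$ and $M_n$ be Markov kernels, let $U_n\geq0$ be measurable, and put $\Gamma_n(x,\rmd y)=U_n(x,y)K_n(x,\rmd y)$. At $n=0$ none of these depends on $x$. We fix an arbitrary probability measure $\hat\eta_{-1}$ so that time $0$ needs no separate treatment. The normalizing constants, targets, proposals and exact weights are
\[
Z_n=\hat\eta_{n-1}\Gamma_n(1)>0,\qquad
\hat\eta_n=\frac{\hat\eta_{n-1}\Gamma_n}{Z_n},\qquad
\eta_n=\hat\eta_{n-1}M_n,\qquad
G_n=\frac{\rmd(\hat\eta_{n-1}\Gamma_n)}{\rmd\eta_n}.
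\]
Thus $\eta_n(G_n\varphi)=\hat\eta_{n-1}(\Gamma_n\varphi)=Z_n\hat\eta_n(\varphi)$.

The algorithm starts from $\mu_{-1}^N=\hat\eta_{-1}$ and performs three steps at each time $n\geq0$.
\begin{enumerate}
\item \emph{Mutation.} For $i=1,\dots,N$, draw $X_n^i$ independently from $M_n(\widetilde X_{n-1}^i,\cdot)$, or from $M_0$ if $n=0$. Put $\eta_n^N=N^{-1}\sum_i\delta_{X_n^i}$.
\item \emph{Reweighting.} Put
\[
\lambda_n^N=\mu_{n-1}^NM_n,\qquad
G_n^N=\frac{\rmd(\mu_{n-1}^N\Gamma_n)}{\rmd\lambda_n^N},\qquad
W_n^i=\frac{G_n^N(X_n^i)}{\sum_jG_n^N(X_n^j)},\qquad
\mu_n^N=\sum_iW_n^i\delta_{X_n^i}.
\]
If every $G_n^N(X_n^j)$ vanishes, take $W_n^i=1/N$.
\item \emph{Resampling.} Draw $\widetilde X_n^1,\dots,\widetilde X_n^N$ independently from $\mu_n^N$. Put $\hat\eta_n^N=N^{-1}\sum_i\delta_{\widetilde X_n^i}$.
\end{enumerate}
CJ write $\Psi_{G_n^N}(\eta_n^N)$ for $\mu_n^N$. Standard SMC is the same procedure with $w_n(\widetilde X_{n-1}^i,X_n^i)$ in place of $G_n^N(X_n^i)$, where $w_n(x,\cdot)=\rmd\Gamma_n(x,\cdot)/\rmd M_n(x,\cdot)$ and in particular $w_0(x,\cdot)=G_0$.

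\subsection{Examples of Marginal SMC}
\label{sec:ex}

Consider a state space model with initial density $f_0$, transition densities $f_n$ and likelihoods $g_n$. Let $M_0$ have density $q_0$ and $M_n$ have density $q_n(x_n|x_{n-1},y_n)$. Given positive functions $h_n$, set
\[
\Gamma_0(\rmd x_0)=f_0(x_0)h_0(x_0)\,\rmd x_0,\qquad
\Gamma_n(x_{n-1},\rmd x_n)=f_n(x_n|x_{n-1})g_n(y_n|x_n)\frac{h_n(x_n)}{h_{n-1}(x_{n-1})}\,\rmd x_n.
\]
Then $\hat\eta_n(\rmd x_n)\propto h_n(x_n)p(x_n|y_{1:n})\,\rmd x_n$. The filtering mean $\bar\varphi_n=\int\varphi(x_n)p(x_n|y_{1:n})\,\rmd x_n$ is estimated by
\begin{equation}
\label{eq:filter}
\mu_n^N(\varphi/h_n)\big/\mu_n^N(1/h_n).
\end{equation}
Taking $h_n\equiv1$ gives the marginal particle filter (MPF). Taking for $h_n(x_n)$ an approximation of $p(y_{n+1}|x_n)$ gives the marginal auxiliary particle filter (MAPF). With the standard weights $w_n$ one obtains the ordinary particle filter and auxiliary particle filter. Further examples are in Section~2.1 of CJ.

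\section{Convergence Results}
\label{sec:results}

\begin{assumption}
\label{ass:bound}
For each $n\geq0$ there is $c_n<\infty$ such that $\Gamma_n(x,\cdot)\leq c_nM_n(x,\cdot)$ for all $x$.
\end{assumption}

This follows from the upper bounds on $U_n$ and $\rmd K_n/\rmd M_n$ in Assumption~2 of CJ. Their Assumptions~1 and~3, which impose positivity and lower bounds, are not needed. We choose versions of $G_n$, $G_n^N$ and $w_n$ with values in $[0,c_n]$, and define the signed kernel
\[
R_n(x,\rmd y)=\Gamma_n(x,\rmd y)-G_n(y)M_n(x,\rmd y).
\]
It satisfies $|R_n(x,\cdot)|\leq c_nM_n(x,\cdot)$ and $\hat\eta_{n-1}R_n=0$. In particular $R_0=0$.

\begin{assumption}
\label{ass:dom}
For each $n\geq0$ there are a probability measure $\rho_n$ and a measurable function $r_n:E\times E\to\mathbb{R}$ such that $R_n(x,\rmd y)=r_n(x,y)\rho_n(\rmd y)$ for $\hat\eta_{n-1}$-almost every $x$.
\end{assumption}

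This holds whenever the $M_n(x,\cdot)$ have densities with respect to a common $\sigma$-finite measure, since that measure can be replaced by an equivalent probability. It also holds, for arbitrary $M_n$, when $w_n(x,y)$ does not depend on $x$, since then $R_n=0$. CJ do not list such a condition, but they use a stronger one: the display following their Assumption~3 involves the density $\rmd M_n(x,\cdot)/\rmd\eta_n$. Proposition~\ref{prop:nec} below shows that Assumption~\ref{ass:dom} loses no generality.

The first result contains Propositions~1--5 of CJ.

\begin{prop}[Error bounds and laws of large numbers]
\label{prop:lp}
Under Assumption~\ref{ass:bound}, for all $n\geq0$ and $p\geq1$ there are finite constants $C_{p,n}$ and $C_n$ such that, for all $N\geq1$ and $\varphi\in\Bb$,
\[
\E\left[|\mu_n^N(\varphi)-\hat\eta_n(\varphi)|^p\right]^{1/p}\leq\frac{C_{p,n}\|\varphi\|_\infty}{\sqrt N},\qquad
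\left|\E[\mu_n^N(\varphi)]-\hat\eta_n(\varphi)\right|\leq\frac{C_n\|\varphi\|_\infty}{N}.
\]
Moreover $\mu_n^N(\varphi)\to\hat\eta_n(\varphi)$ almost surely and, if $E$ is Polish, $\mu_n^N\to\hat\eta_n$ weakly almost surely. The same statements hold for $\hat\eta_n^N$.
\end{prop}

The main result is their Proposition~6.

\begin{prop}[Central limit theorem]
\label{prop:clt}
Under Assumptions~\ref{ass:bound} and~\ref{ass:dom}, for all $n\geq0$ and $\varphi\in\Bb$,
\begin{enumerate}
\item[(a)] $\sqrt N\,[\mu_n^N(\varphi)-\hat\eta_n(\varphi)]\dto\N\big(0,\bar V_n(\varphi)\big)$,
\item[(b)] $\sqrt N\,[\hat\eta_n^N(\varphi)-\hat\eta_n(\varphi)]\dto\N\big(0,\bar V_n(\varphi)+\var_{\hat\eta_n}(\varphi)\big)$,
\end{enumerate}
where $\bar V_{-1}=0$ and
\begin{equation}
\label{eq:rec}
\widehat V_n(\varphi)=\var_{\eta_n}(G_n\varphi)+\bar V_{n-1}(\Gamma_n\varphi),\qquad
\bar V_n(\varphi)=Z_n^{-2}\,\widehat V_n\big(\varphi-\hat\eta_n(\varphi)\big).
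\end{equation}
\end{prop}

\begin{prop}[Necessity of Assumption~\ref{ass:dom}]
\label{prop:nec}
Let $E$ be Polish, and suppose that $c_n^{-1}M_n\leq\Gamma_n\leq c_nM_n$ for all $n$, as is the case under Assumptions~1--3 of CJ. If conclusion (a) of Proposition~\ref{prop:clt} holds for all $n$ and $\varphi$, then Assumption~\ref{ass:dom} holds with $\rho_n=\eta_n$.
\end{prop}

On Polish spaces, then, Proposition~\ref{prop:clt} covers every model for which the statement in CJ is true. Appendix~\ref{app:example} gives a model which meets their three numbered assumptions and has a different asymptotic variance.

\subsection{Method of proof}
\label{sec:method}

Let $\F_n^N$ be generated by everything drawn before the resampling step at time $n$, with $\F_{-1}^N$ trivial. Given $\F_{n-1}^N$, the function $G_n^N$ is fixed and the particles $X_n^i$ are i.i.d.\ with law $\lambda_n^N$. Define
\[
\varepsilon_n^N=\mu_n^N-\hat\eta_n,\qquad
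A_n^N(\varphi)=\eta_n^N(G_n^N\varphi)-\eta_n(G_n\varphi),\qquad
D_n^N(\varphi)=(\eta_n^N-\lambda_n^N)(G_n^N\varphi).
\]
Conditionally on $\F_{n-1}^N$, the term $D_n^N(\varphi)$ is a centred average of $N$ bounded i.i.d.\ variables. The proofs rest on three identities:
\begin{align}
A_n^N(\varphi)&=\varepsilon_{n-1}^N(\Gamma_n\varphi)+D_n^N(\varphi),\label{eq:split}\\
\big(Z_n+A_n^N(1)\big)\,\varepsilon_n^N(\varphi)&=A_n^N\big(\varphi-\hat\eta_n(\varphi)\big),\label{eq:ratio}\\
(G_n^N-G_n)(y)\,\lambda_n^N(\rmd y)&=\mu_{n-1}^NR_n(\rmd y)=\varepsilon_{n-1}^NR_n(\rmd y).\label{eq:key}
\end{align}
Identities \eqref{eq:split} and \eqref{eq:key} follow from $G_n^N\lambda_n^N=\mu_{n-1}^N\Gamma_n$ and $G_n\eta_n=\hat\eta_{n-1}\Gamma_n$, which are the definitions of the weights. For $\psi=\varphi-\hat\eta_n(\varphi)$, identity \eqref{eq:ratio} reads $\eta_n^N(G_n^N)\mu_n^N(\psi)=\eta_n^N(G_n^N\psi)$. This is the definition of $\mu_n^N$, except when all the weights vanish, and then both sides are zero.

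Induction on time with conditional characteristic functions is the method of \citet{chopin}; see also \citet{kunsch}, who measures the error of particle mixtures in total variation. The splitting \eqref{eq:split} appears in Lemma~12 of CJ and builds on \citet[Lemma~1]{branchini}. Using \eqref{eq:ratio} to bound self-normalized estimates is standard \citep{delmoral,agapiou}.

Our contribution is the use of \eqref{eq:key}, together with a routine truncation, in Lemma~\ref{lem:weights}. This takes the place of Lemma~15 of CJ, which is where their CLT calls on the $\mathbb{L}_p$ theory. It also closes a gap. The proof of that lemma bounds a difference of second moments by a multiple of $|\lambda_n^N(G_n^N-G_n)|$, whereas the quantity required is $\lambda_n^N(|G_n^N-G_n|)$.

\subsection{Variance comparison}

Write $\Gamma_{k:n}=\Gamma_{k+1}\cdots\Gamma_n$, with $\Gamma_{n:n}$ the identity. The first formula below is Proposition~8 of CJ. The second extends their comparison from particle filters to all the models considered here. That the marginal weight is a conditional expectation of the standard one is the idea behind the comparisons of both \citet{klaas} and CJ.

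\begin{prop}
\label{prop:var}
Let Assumption~\ref{ass:bound} hold. For $\varphi\in\Bb$, put $\psi=\varphi-\hat\eta_n(\varphi)$ and $\psi_k=\Gamma_{k:n}\psi/(Z_k\cdots Z_n)$. Then
\begin{equation}
\label{eq:closed}
\bar V_n(\varphi)=\sum_{k=0}^n\eta_k(G_k^2\psi_k^2).
\end{equation}
The weighted estimate of standard SMC with the same proposals is asymptotically normal with variance
\begin{equation}
\label{eq:gain}
\bar V_n^{\mathrm{SMC}}(\varphi)=\bar V_n(\varphi)+\sum_{k=1}^n\iint\big(w_k(x,y)-G_k(y)\big)^2\psi_k(y)^2\,\hat\eta_{k-1}(\rmd x)M_k(x,\rmd y)\ \geq\ \bar V_n(\varphi).
\end{equation}
\end{prop}

Corollaries~1 and~2 of CJ now follow together.

\begin{corollary}[Variance of MPF and MAPF]
\label{cor:pf}
In the setting of Section~\ref{sec:ex}, let Assumption~\ref{ass:bound} hold and let $1/h_n$ be bounded. For $\varphi\in\Bb$, the estimate \eqref{eq:filter} is asymptotically normal with variance
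\[
\sum_{k=0}^n\int\frac{p(x_k|y_{1:n})^2}{\eta_k(x_k)}\,\Big(\E\left[\varphi(X_n)-\bar\varphi_n\mid X_k=x_k,\,y_{1:n}\right]\Big)^2\,\rmd x_k.
\]
Here the expectation is under the state space model, $\eta_0(x_0)=q_0(x_0)$, and $\eta_k(x_k)=\int q_k(x_k|x,y_k)\hat\eta_{k-1}(\rmd x)$ for $k\geq1$. This variance is at most that of the corresponding ordinary or auxiliary particle filter, which is evaluated in \citet[Section~2.4]{jd}.
\end{corollary}

Under the assumptions of CJ the bound on $1/h_n$ is automatic, because they require the function $U_{n+1}(x,x')=g_{n+1}(y_{n+1}|x')h_{n+1}(x')/h_n(x)$ to be positive and bounded.

\section{Discussion}
\label{sec:discussion}

By \eqref{eq:split}, approximating the weights leaves the propagation of earlier errors unchanged. It affects only the variance of the new sampling error $D_n^N$. The weights therefore need to be consistent, but at no particular rate, and this is why a qualitative argument suffices. The same kernel $R_n=(w_n-G_n)M_n$ determines whether the weights are consistent and, through \eqref{eq:gain}, how much variance marginalization removes.

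Like CJ, we have considered multinomial resampling, bounded test functions and a fixed time horizon. Since no lower bound is needed, the results also apply to potentials which can vanish, such as the indicator kernels of approximate Bayesian computation.

\appendix

\section{Proof of the CLT in Proposition~\ref{prop:clt}}
\label{app:clt}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
Statement (a) is trivial at time $-1$, where $\varepsilon_{-1}^N=0$. Assume it at time $n-1$ for all test functions. In particular, $\varepsilon_{n-1}^N(\varphi)\pto0$ for every $\varphi\in\Bb$.

Given $\F_{n-1}^N$, the variables $G_n^N(X_n^i)\varphi(X_n^i)$ are i.i.d.\ and bounded by $c_n\|\varphi\|_\infty$, with variance
\[
\sigma_N^2=\lambda_n^N\big((G_n^N\varphi)^2\big)-\mu_{n-1}^N(\Gamma_n\varphi)^2.
\]
Replacing $G_n^N$ by $G_n$ changes this by at most $2c_n\|\varphi\|_\infty^2\,\lambda_n^N(|G_n^N-G_n|)$, which tends to zero in probability by Lemma~\ref{lem:weights}. After the replacement, both terms involve only integrals of fixed bounded functions against $\mu_{n-1}^N$. Hence
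\[
\sigma_N^2\pto\hat\eta_{n-1}M_n\big((G_n\varphi)^2\big)-\hat\eta_{n-1}(\Gamma_n\varphi)^2=\var_{\eta_n}(G_n\varphi).
\]
Apply Lemma~\ref{lem:clt} to \eqref{eq:split}, with $T_N=\sqrt N\,\varepsilon_{n-1}^N(\Gamma_n\varphi)$. This gives $\sqrt N A_n^N(\varphi)\dto\N(0,\widehat V_n(\varphi))$ for every $\varphi\in\Bb$. In particular $A_n^N(1)\pto0$, so \eqref{eq:ratio} and Slutsky's lemma give (a) at time $n$.

Given $\F_n^N$, the variables $\varphi(\widetilde X_n^i)$ are i.i.d.\ with mean $\mu_n^N(\varphi)$ and variance $\var_{\mu_n^N}(\varphi)$. By (a), this variance tends to $\var_{\hat\eta_n}(\varphi)$ in probability. Lemma~\ref{lem:clt} with $T_N=\sqrt N\,\varepsilon_n^N(\varphi)$ gives (b).
\end{proof}

\subsection{Auxiliary results for the proof of Proposition~\ref{prop:clt}}

\begin{lemma}[Consistency of the weights]
\label{lem:weights}
Under Assumptions~\ref{ass:bound} and~\ref{ass:dom}, if $\varepsilon_{n-1}^N(\varphi)\pto0$ for all $\varphi\in\Bb$, then $\E[\lambda_n^N(|G_n^N-G_n|)]\to0$.
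\end{lemma}

\begin{proof}
By boundedness, $\E|\varepsilon_{n-1}^N(\varphi)|\to0$ for all $\varphi\in\Bb$. Let $B$ be the exceptional null set in Assumption~\ref{ass:dom}, and set $r_n=0$ on $B\times E$. For $L>0$ put
\[
r^L=r_n\mathbf{1}\{|r_n|\leq L\},\qquad
\tau^L(x)=\int|r_n-r^L|(x,y)\,\rho_n(\rmd y)+c_n\mathbf{1}_B(x).
\]
Then $\tv{R_n(x,\cdot)-r^L(x,\cdot)\rho_n}\leq\tau^L(x)\leq c_n$ for every $x$. By \eqref{eq:key} and Fubini's theorem,
\[
\E\left[\lambda_n^N(|G_n^N-G_n|)\right]=\E\tv{\varepsilon_{n-1}^NR_n}
\leq\int\E\left|\varepsilon_{n-1}^N\big(r^L(\cdot,y)\big)\right|\rho_n(\rmd y)+\E[\mu_{n-1}^N(\tau^L)]+\hat\eta_{n-1}(\tau^L).
\]
The integrand is at most $2L$ and tends to zero for each $y$. The right-hand side therefore converges to $2\hat\eta_{n-1}(\tau^L)$ as $N\to\infty$. Now let $L\to\infty$. Since $\tau^L\to0$ outside $B$, bounded convergence gives $\hat\eta_{n-1}(\tau^L)\to0$.
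\end{proof}

The second lemma is the classical CLT, proved conditionally.

\begin{lemma}[One sampling step]
\label{lem:clt}
For each $N$, let $\xi_N^1,\dots,\xi_N^N$ be conditionally i.i.d.\ given a $\sigma$-field $\F^N$, with conditional mean $m_N$ and conditional variance $\sigma_N^2$, and with $|\xi_N^i|\leq b$ for a constant $b$. Let $T_N$ be $\F^N$-measurable. If $T_N\dto\N(0,v)$ and $\sigma_N^2\pto\sigma^2$ for a constant $\sigma^2$, then $S_N=N^{-1/2}\sum_i(\xi_N^i-m_N)$ satisfies $T_N+S_N\dto\N(0,v+\sigma^2)$.
\end{lemma}

\begin{proof}
Fix $t\in\mathbb{R}$. By conditional independence and Taylor's theorem,
\[
\E[e^{\mathrm{i}tS_N}\mid\F^N]=\Big(1-\frac{t^2\sigma_N^2}{2N}+O(N^{-3/2})\Big)^N=e^{-t^2\sigma_N^2/2}+O(N^{-1/2}),
\]
with constants depending only on $b$ and $t$. Being bounded, this converges to $e^{-t^2\sigma^2/2}$ in $\mathbb{L}_1$. Hence
\[
\E[e^{\mathrm{i}t(T_N+S_N)}]=e^{-t^2\sigma^2/2}\,\E[e^{\mathrm{i}tT_N}]+o(1)\to e^{-t^2(v+\sigma^2)/2},
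\]
and L\'evy's continuity theorem applies.
\end{proof}

\section{Variance expressions}
\label{app:var}

\subsection{Closed form and comparison}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
For each $k\leq n$ we have $\hat\eta_k(\Gamma_{k:n}\psi)=Z_{k+1}\cdots Z_n\,\hat\eta_n(\psi)=0$. When \eqref{eq:rec} is unrolled, no further centring occurs and every variance is a second moment. This is \eqref{eq:closed}.

Standard SMC is itself an MSMC algorithm on $E\times E$, in which each particle records the position of its parent. Take
\[
M_0'=\hat\eta_{-1}\otimes M_0,\qquad
M_k'\big((x',x),\rmd(u,y)\big)=\delta_x(\rmd u)M_k(x,\rmd y),\qquad
\Gamma_k'=w_k(u,y)M_k'.
\]
The factor $w_k(u,y)$ depends only on the new state. So the exact and approximate weights both equal $w_k$, the kernel $R_k'$ vanishes, and Proposition~\ref{prop:clt} applies. On functions of the second coordinate, $\Gamma_k'$ acts as $\Gamma_k$. The constants $Z_k$ are therefore unchanged, and $\eta_k'(\rmd x,\rmd y)=\hat\eta_{k-1}(\rmd x)M_k(x,\rmd y)$. By \eqref{eq:closed},
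\[
\bar V_n^{\mathrm{SMC}}(\varphi)=\sum_{k=0}^n\E_k\left[w_k(X,Y)^2\psi_k(Y)^2\right],
\]
where $(X,Y)\sim\eta_k'$ under $\E_k$. Now $Y\sim\eta_k$, and for every $\chi\in\Bb$,
\[
\E_k[w_k(X,Y)\chi(Y)]=\hat\eta_{k-1}(\Gamma_k\chi)=\eta_k(G_k\chi).
\]
Thus $\E_k[w_k\mid Y]=G_k(Y)$, and so $\E_k[w_k^2\psi_k^2]=\E_k[G_k^2\psi_k^2]+\E_k[(w_k-G_k)^2\psi_k^2]$. Summing over $k$ and using $w_0=G_0$ gives \eqref{eq:gain}.
\end{proof}

\subsection{Variance of MPF and MAPF}

\begin{proof}[Proof of Corollary~\ref{cor:pf}]
Assumption~\ref{ass:dom} holds because the proposals have densities. The function
\[
\psi=\frac{\varphi-\bar\varphi_n}{h_n\,\hat\eta_n(1/h_n)}
\]
is bounded and has $\hat\eta_n(\psi)=0$. The error of \eqref{eq:filter} is $\mu_n^N(\psi)\,\hat\eta_n(1/h_n)/\mu_n^N(1/h_n)$. By Proposition~\ref{prop:clt} and Slutsky's lemma, it is asymptotically normal with variance $\bar V_n(\psi)$. In the same way the standard filter has asymptotic variance $\bar V_n^{\mathrm{SMC}}(\psi)$, so \eqref{eq:gain} gives the inequality.

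To evaluate $\bar V_n(\psi)$, consider the probability measure
\[
\frac{\hat\eta_k(\rmd x_k)\,\Gamma_{k+1}(x_k,\rmd x_{k+1})\cdots\Gamma_n(x_{n-1},\rmd x_n)}{Z_{k+1}\cdots Z_n\,h_n(x_n)\,\hat\eta_n(1/h_n)}.
\]
The factors $h_j$ cancel, leaving a density proportional to $p(x_k|y_{1:k})\prod_{j=k+1}^nf_j(x_j|x_{j-1})g_j(y_j|x_j)$. This density is therefore $p(x_{k:n}|y_{1:n})$. It follows that the signed measure $G_k\psi_k\eta_k=Z_k\psi_k\hat\eta_k$ has density
\[
p(x_k|y_{1:n})\,\E\left[\varphi(X_n)-\bar\varphi_n\mid X_k=x_k,\,y_{1:n}\right].
\]
Squaring, dividing by $\eta_k(x_k)$ (with $0/0=0$) and integrating gives the $k$th term of \eqref{eq:closed}.
\end{proof}

\section{Proof of the error bounds in Proposition~\ref{prop:lp}}
\label{app:lp}

Write $\|\cdot\|_p$ for the $\mathbb{L}_p$ norm. If $D$ is the centred average of $N$ i.i.d.\ variables with values in $[-b,b]$, then $\mathbb{P}(|D|>t)\leq2e^{-Nt^2/(2b^2)}$ \citep{hoeffding}. Integrating gives $\|D\|_p\leq\kappa_pb/\sqrt N$, with $\kappa_p$ depending only on $p$. By conditioning, the same bound holds for conditionally centred averages of conditionally i.i.d.\ variables.

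\begin{proof}[Proof of Proposition~\ref{prop:lp}]
Both bounds hold for $\mu_{-1}^N$ with constant zero. Assume them for $\mu_{n-1}^N$. Since $\|\Gamma_n\varphi\|_\infty\leq c_n\|\varphi\|_\infty$, identity \eqref{eq:split} gives
\begin{equation}
\label{eq:A}
\|A_n^N(\varphi)\|_p\leq\frac{a_p\|\varphi\|_\infty}{\sqrt N},\qquad
|\E A_n^N(\varphi)|\leq\frac{c_nC_{n-1}\|\varphi\|_\infty}{N},
\end{equation}
where $a_p=c_n(C_{p,n-1}+\kappa_p)$. With $\psi=\varphi-\hat\eta_n(\varphi)$, rewrite \eqref{eq:ratio} as
\[
Z_n\varepsilon_n^N(\varphi)=A_n^N(\psi)-A_n^N(1)\,\varepsilon_n^N(\varphi).
\]
Both $\|\psi\|_\infty$ and $|\varepsilon_n^N(\varphi)|$ are at most $2\|\varphi\|_\infty$, so we may take $C_{p,n}=4a_p/Z_n$. Taking expectations and applying the Cauchy--Schwarz inequality to the product, we may take $C_n=(2c_nC_{n-1}+a_2C_{2,n})/Z_n$. This completes the induction.

Resampling adds a term with mean zero and $\mathbb{L}_p$ norm at most $\kappa_p\|\varphi\|_\infty/\sqrt N$, which gives the bounds for $\hat\eta_n^N$. Almost sure convergence follows from the case $p=4$, Markov's inequality and the Borel--Cantelli lemma. On a Polish space, applying it to a countable convergence-determining family of bounded continuous functions gives weak convergence.
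\end{proof}

\section{Necessity of Assumption~\ref{ass:dom}}
\label{app:nec}

\subsection{A counterexample}
\label{app:example}

Let $E=[0,1)$, let $K_0=M_0$ be uniform and let $U_0=1$. Put $T(x)=2x\bmod1$ and $K_1(x,\cdot)=M_1(x,\cdot)=\delta_{T(x)}$. Let $U_1(x,y)=u(x)$, where $u=1/2$ on $[0,1/2)$ and $u=3/2$ elsewhere. Then $\eta_1$ and $\hat\eta_1$ are uniform and $G_1=1$, so Assumptions~1--3 of CJ hold. If $\varphi\in\Bb$ has $\int\varphi=0$ and $\int\varphi^2=v>0$, then $\int u^2(\varphi\circ T)^2=5v/4$, and \eqref{eq:rec} gives $\bar V_1(\varphi)=v+5v/4=9v/4$.

However, the points $T(X_0^j)$ are almost surely distinct, so $G_1^N(T(X_0^j))=u(X_0^j)$. By the law of large numbers, the conditional variance $\sigma_N^2$ of Appendix~\ref{app:clt} tends to $5v/4$ instead of $v$. The rest of that argument is unchanged, and shows that the true asymptotic variance is $5v/2$.

\subsection{Proof of Proposition~\ref{prop:nec}}

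\begin{proof}
Fix $n\geq1$. The two-sided bounds make $\hat\eta_k$, $\eta_k$ and $\nu_k:=M_0M_1\cdots M_k$ mutually absolutely continuous for every $k$. If $\eta_n$ is a point mass, then $M_n(x,\cdot)=\eta_n$ for $\hat\eta_{n-1}$-almost every $x$ and we are done. Otherwise choose $H\in\mathcal{E}$ with $0<\hat\eta_n(H)<1$ and put $\psi=\mathbf{1}_H-\hat\eta_n(H)$. Then $\psi^2$ is bounded away from zero.

\emph{Step 1: the weights are consistent.}
Proposition~\ref{prop:lp} with $p=4$ gives uniform integrability, so second moments converge in conclusion (a). Together with \eqref{eq:A} it also gives $\|A_n^N(1)\varepsilon_n^N(\psi)\|_2=O(1/N)$. Hence, by \eqref{eq:ratio}, $N\E[A_n^N(\psi)^2]\to Z_n^2\bar V_n(\psi)$. The two terms on the right of \eqref{eq:split} are orthogonal, so
\[
N\E[D_n^N(\psi)^2]\to Z_n^2\bar V_n(\psi)-\bar V_{n-1}(\Gamma_n\psi)=\eta_n(G_n^2\psi^2).
\]
The left side equals $\E[\lambda_n^N((G_n^N)^2\psi^2)]-\E[\varepsilon_{n-1}^N(\Gamma_n\psi)^2]$, and the last term tends to zero. Thus $\E[\lambda_n^N((G_n^N)^2\psi^2)]\to\eta_n(G_n^2\psi^2)$. By Proposition~\ref{prop:lp}, the expectations of
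\[
\lambda_n^N(G_n^NG_n\psi^2)=\mu_{n-1}^N\Gamma_n(G_n\psi^2)\qquad\text{and}\qquad
\lambda_n^N(G_n^2\psi^2)=\mu_{n-1}^NM_n(G_n^2\psi^2)
\]
have the same limit. Expanding the square gives $\E[\lambda_n^N((G_n^N-G_n)^2\psi^2)]\to0$. By \eqref{eq:key} and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:tvzero}
\E\tv{\mu_{n-1}^NR_n}\to0.
\end{equation}

\emph{Step 2: singular parts of unrelated particles cannot cancel.}
Take a jointly measurable density of $\eta_n$ with respect to $\eta_n+M_n(x,\cdot)$, and let $S(x)\subset E$ be its zero set. Then $\eta_n(S(x))=0$, and outside $S(x)$ the measure $M_n(x,\cdot)$ is absolutely continuous with respect to $\eta_n$. It suffices to show that
\[
s(x):=|R_n(x,\cdot)|(S(x))=\int_{S(x)}|w_n(x,y)-G_n(y)|\,M_n(x,\rmd y)
\]
vanishes $\nu_{n-1}$-almost everywhere. Since $\hat\eta_{n-1}M_n(S(x))=0$ for every $x$, we have $M_n(x',S(x))=0$ for $\nu_{n-1}\otimes\nu_{n-1}$-almost every $(x,x')$.

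Fix an array of parent indices up to time $n-1$. On the event that resampling selects this array, the law of the particles has a density with respect to the law they would have if those parents were prescribed in advance. The density is the product of the selection probabilities. With prescribed parents, two particles at time $n-1$ with different time-$0$ ancestors are independent, each with law $\nu_{n-1}$. As there are finitely many arrays, almost surely $M_n(X_{n-1}^j,S(X_{n-1}^i))=0$ whenever particles $i$ and $j$ have different time-$0$ ancestors.

Let $I_k$ index the particles at time $k$ which share their time-$0$ ancestor with no other particle at time $k$. For $i\in I_{n-1}$, the set $S(X_{n-1}^i)$ is null for every $M_n(X_{n-1}^j,\cdot)$ with $j\neq i$. These sets are therefore disjoint up to $\lambda_n^N$-null sets, and on the $i$th of them $\mu_{n-1}^NR_n$ equals $W_{n-1}^iR_n(X_{n-1}^i,\cdot)$. Hence
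\begin{equation}
\label{eq:lower}
\tv{\mu_{n-1}^NR_n}\geq\sum_{i\in I_{n-1}}W_{n-1}^i\,s(X_{n-1}^i).
\end{equation}

\emph{Step 3: a positive fraction of particles have no relatives.}
With $a=\max_{k<n}c_k^2$, all weights before time $n$ lie in $[1/(aN),a/N]$ almost surely. For $N\geq2a$, a particle of weight $W$ has exactly one child with conditional probability
\[
NW(1-W)^{N-1}\geq\theta:=a^{-1}e^{-2a}.
\]
The only child of a particle in $I_{k-1}$ belongs to $I_k$. So, for $1\leq k<n$ and measurable $\chi\geq0$,
\[
\E\sum_{i\in I_k}\chi(X_k^i)\geq\theta\,\E\sum_{j\in I_{k-1}}M_k\chi(X_{k-1}^j).
\]
Iterating down to $I_0=\{1,\dots,N\}$ and using \eqref{eq:lower} gives $\E\tv{\mu_{n-1}^NR_n}\geq a^{-1}\theta^{n-1}\nu_{n-1}(s)$. By \eqref{eq:tvzero}, $\nu_{n-1}(s)=0$.
\end{proof}

\end{document}
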